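\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Solve}{Solve}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eo}{\varepsilon_{\mathrm{o}}}
\newcommand{\ec}{\varepsilon_{\mathrm{c}}}
\newcommand{\ko}{\kappa_{\mathrm{o}}}
\newcommand{\kc}{\kappa_{\mathrm{c}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
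\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\tW}{\widetilde{W}}

\title{The Optimal Trade-off between Consensus and Optimality\\ for Decentralised Proximal-Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network minimise a sum of private convex functions, each having a smooth and a nonsmooth part. Accuracy is measured by a first-order optimality residual and a consensus error. Accelerated algorithms such as Fast PG-EXTRA reduce both at the rate $1/k$, so the tighter of the two tolerances determines the cost. We show that, on a common domain of radius $R$ and for local functions whose differences are $G$-Lipschitz, the looser tolerance determines the communication cost and the tighter one enters only through a logarithm. Precisely, optimality $\eo$ and consensus $\ec$ can be reached in
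\[
O\left(\sqrt{\frac{LR}{\eo}}+\sqrt{\chi}\,\min\left\{\frac{R}{\ec},\frac{G}{\eo}\right\}\left(1+\left|\log\frac{R\eo}{G\ec}\right|\right)\right)
\]
iterations, where $L$ is the smoothness constant and $\chi$ is the inverse spectral gap of the network. We prove a matching lower bound for all deterministic algorithms, logarithm included, and we also determine the complexity when either or both hypotheses are dropped. As a consequence, on every solvable problem with finite-valued local functions, the agents can converge linearly to a common point that has a subgradient of any prescribed small norm. Neither strong convexity nor an error bound is needed. The algorithm is derived from a non-distributed primal-dual scheme that repeatedly doubles one step size and halves the other.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $n\geq2$ agents, located at the nodes of a connected graph, wish to solve
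\begin{equation}\label{eqn:main}
\min_{x\in\R^p}\ \bar\phi(x):=\frac1n\sum_{i=1}^n\phi_i(x),\qquad \phi_i=f_i+g_i .
\end{equation}
Here each $g_i:\R^p\to\R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and convex, and each $f_i:\R^p\to\R$ is convex with an $L$-Lipschitz gradient. The pair $(f_i,g_i)$ is private to agent $i$. One \emph{iteration} allows every agent a gradient of $f_i$, a proximal step on $g_i$, and an exchange of messages with its neighbours. Since the agents hold separate copies of the decision variable, they have two tasks: the copies must nearly agree, and the subgradients at the copies must nearly cancel. This paper determines how many iterations are needed when the two tasks have different tolerances.

\subsection{Background and contribution}
\subsubsection{Decentralised algorithms}
Let $\bx\in\R^{n\times p}$ have the local copies $x_1,\dots,x_n$ as its rows. We write $\bar x=\frac1n\sum_ix_i$, and $\bar\bx$ for the matrix whose rows all equal $\bar x$. Quantities on $\R^{n\times p}$ are normalised per agent:
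\begin{equation}\label{eqn:normalise}
\langle\bx,\by\rangle=\frac1n\sum_{i=1}^n\langle x_i,y_i\rangle,\qquad f(\bx)=\frac1n\sum_{i=1}^nf_i(x_i),\qquad g(\bx)=\frac1n\sum_{i=1}^ng_i(x_i),\qquad \phi=f+g.
\end{equation}
Given a mixing matrix $W$ (see Section~\ref{sec:prelim}), put $K=((I-W)/2)^{1/2}$. Then \eqref{eqn:main} amounts to minimising $\phi(\bx)$ subject to $K\bx=0$. Relaxing the optimality conditions of this problem leads to the following notion.

\begin{definition}\label{def:solution}
A point $\bx\in\R^{n\times p}$ is an \emph{$(\eo,\ec)$-solution} of \eqref{eqn:main} if there exist $\br\in\partial g(\bx)$ and $\bq\in\ran K$ such that
\[
\|\nabla f(\bx)+\br+\bq\|\leq\eo\quad\text{(optimality)},\qquad \|\bx-\bar\bx\|\leq\ec\quad\text{(consensus)}.
\]
\end{definition}

The first condition says that there are subgradients $s_i\in\partial\phi_i(x_i)$ whose mean has norm at most $\eo$. Consensus is also often measured by $\|K\bx\|$. The two measures are related by $\|\bx-\bar\bx\|\leq\sqrt\chi\|K\bx\|$, where $1/\chi$ is the smallest positive eigenvalue of $K^2$. Our upper bounds hold for the larger of these two quantities and our lower bounds for the smaller.

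Standard algorithms for \eqref{eqn:main} include PG-EXTRA \cite{pgextra} and NIDS \cite{nids}. Pu, Tam and Timms \cite{ptt} showed that both squared residuals of PG-EXTRA are $o(1/k)$. By applying the Fast Krasnosel'ski\u{\i}--Mann iteration \cite{botnguyen} to the Condat--V\~u operator \cite{condat,vu}, they also obtained \emph{Fast PG-EXTRA}, for which both are $o(1/k^2)$ whenever a saddle point exists. Nguyen-Trung, Necoara and Tran-Dinh \cite{ntd} proved rates of the same order for decentralised monotone inclusions. Linear convergence is listed as a future direction in \cite{ptt}. When the $g_i$ differ between agents, a dimension-independent linear rate towards a solution is ruled out even under strong convexity \cite{alghunaim}.

\subsubsection{Complexity bounds for residuals}
The rates in \cite{ptt} are derived from a single fixed point residual, and $1/k^2$ is the best worst-case order for the square of such a residual \cite{parkryu}. This approach therefore gives an iteration count inversely proportional to the \emph{smaller} tolerance. It leaves open whether one residual can be reduced faster when less is asked of the other.

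The non-distributed bounds that we know of are also polynomial in both tolerances. Lan and Monteiro \cite{lm13,lm16} analysed penalty and augmented Lagrangian methods on compact domains, with separate tolerances for stationarity and feasibility. For a common tolerance $\varepsilon$, the optimal order $1/\varepsilon$ is attained in \cite{sgw}. A related two-tolerance problem is to find near-stationary points of a Lipschitz convex function from subgradients. The upper bounds for it in \cite{dd,ks} are again polynomial in both tolerances. Lower bounds are known for the objective gap, both under linear constraints \cite{ouyangxu} and over networks \cite{arjevani,scaman}, but they do not describe a trade-off between the two residuals.

\subsubsection{Contribution}
Fix $R,G>0$ and let $\B_R$ be the closed ball of radius $R$ about the origin, which serves as the starting point. We consider three hypotheses.
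\begin{itemize}
\item[(S)] \emph{Saddle point.} There are $x^*\in\B_R$ and $s_i^*\in\partial\phi_i(x^*)$ with $\sum_is_i^*=0$ and $\frac1n\sum_i\|s_i^*\|^2\leq G^2$.
\item[(B)] \emph{Bounded domains.} $\dom g_i\subseteq\B_R$ for all $i$.
\item[(H)] \emph{Bounded heterogeneity.} The $\phi_i$ have a common domain, on which every difference $\phi_i-\phi_j$ is $G$-Lipschitz.
\end{itemize}
Hypothesis (S) is the assumption of \cite{ptt} with its constants named. Hypotheses (B) and (H) both hold in the usual setting of nonsmooth decentralised optimisation, namely Lipschitz local functions on a common compact convex set. Let $\cP$ be the class of problems satisfying (S), and let $\cP_{\rm B}$, $\cP_{\rm H}$ and $\cP_{\rm BH}$ be the subclasses that also satisfy (B), (H) and both. Define the relative accuracies
\[
\ko=G/\eo,\qquad \kc=R/\ec .
\]
Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that the worst-case number of iterations needed for an $(\eo,\ec)$-solution is
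\begin{equation}\label{eqn:law}
\Theta\left(\sqrt{LR/\eo}+\sqrt\chi\,\Lambda\right),
\end{equation}
with $\Lambda$ as in Table~\ref{tab:law}. The upper bound holds on every connected graph. The lower bound holds for every deterministic algorithm, in high dimension and for small tolerances, already on cycle graphs.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Class & Hypotheses & $\Lambda$\\
\midrule
$\cP$ & (S) & $\max\{\ko,\kc\}$\\
$\cP_{\rm B}$ & (S), (B) & $\kc\,\bigl(1+\log_+(\ko/\kc)\bigr)$\\
$\cP_{\rm H}$ & (S), (H) & $\ko\,\bigl(1+\log_+(\kc/\ko)\bigr)$\\
$\cP_{\rm BH}$ & (S), (B), (H) & $\min\{\ko,\kc\}\,\bigl(1+|\log(\ko/\kc)|\bigr)$\\
\bottomrule
\end{tabular}
\caption{The factor $\Lambda$ in \eqref{eqn:law}. Here $\log_+t=\max\{\log t,0\}$.}\label{tab:law}
\end{table}

The first row shows that the order $1/k^2$ of Fast PG-EXTRA cannot be improved uniformly over $\cP$, for either squared residual. The other rows show that each extra hypothesis makes the dependence of $\Lambda$ on one tolerance logarithmic. Under both hypotheses the maximum becomes a minimum, up to a logarithm. This does not contradict the lower bounds for the objective gap, since the gap certified by an $(\eo,\ec)$-solution is governed by the looser tolerance.

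The result also gives a form of linear convergence that escapes the obstruction in \cite{alghunaim}. On any solvable problem with finite-valued $g_i$, the agents converge linearly to a common point that solves \eqref{eqn:main} exactly after a linear perturbation of norm at most $\eo$ (Corollary~\ref{cor:linear}). Both applications studied in \cite{ptt} have finite-valued $g_i$.

We call the underlying method the \emph{seesaw algorithm}. Its stages are inexact steps of the kind used in the proximal method of multipliers \cite{rockafellar}, with a relative error condition in the spirit of \cite{solodov}. Its inner solver is the accumulative regularisation technique of \cite{loz}; see also \cite{allenzhu}. The new ingredient is the way in which the stages are coupled, which makes an indefinite quadratic form nonincreasing. The lower bounds use resisting oracles \cite{ny} and chains split between two groups of agents \cite{arjevani,scaman}, with geometric weights that produce the logarithm.

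Section~\ref{sec:seesaw} develops the seesaw algorithm for non-distributed problems, and Section~\ref{sec:decentralised} applies it to \eqref{eqn:main}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} shows that a small change to PG-EXTRA itself gives linear convergence in a single loop.

\subsection{Notation and preliminaries}\label{sec:prelim}
Unless stated otherwise, the constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $t_+=\max\{t,0\}$, and $\|x\|_M^2=\langle Mx,x\rangle$ for a positive definite $M$.

\subsubsection{Communication networks and matrices}
Following \cite{pgextra,ptt}, a \emph{mixing matrix} is a symmetric $W\in\R^{n\times n}$ with $-I\prec W\preceq I$, whose off-diagonal entries vanish outside the edges of the graph, and for which $\ker(I-W)$ consists of the constant vectors. Multiplication by $K^2=(I-W)/2$ takes one round of communication. Acting on $\R^{n\times p}$, the operator $K$ has norm less than one, and its range consists of the matrices whose rows sum to zero. Thus $\chi>1$, and
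\begin{equation}\label{eqn:chi}
\|\by\|\leq\sqrt\chi\,\|K\by\|\qquad\text{for all }\by\in\ran K .
\end{equation}

\subsubsection{Convex functions}
The subdifferential, conjugate and proximal operator of a convex function $h$ are denoted by $\partial h$, $h^*$ and $\prox_h$, and $\iota_C$ is the indicator function of a set $C$. Standard facts about them can be found in \cite{bc}. With the inner product \eqref{eqn:normalise}, the operators $\nabla f$, $\partial g$ and $\prox_{\tau g}$ act on the $i$th row as $\nabla f_i$, $\partial g_i$ and $\prox_{\tau g_i}$.

We use the following guarantee for FISTA \cite{fista}, \cite[Thm.~10.34]{beck}. Let $\Psi=F+g$ have a minimiser $\hat z$, where $F$ is convex with an $\ell$-Lipschitz gradient and $g$ is proper lsc convex. Then $t\geq1$ steps with step size $1/\ell$, started at any point $s$, return $z$ with
\begin{equation}\label{eqn:fista}
\Psi(z)-\Psi(\hat z)\leq 2\ell\|s-\hat z\|^2/t^2 .
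\end{equation}

\section{Seesaw algorithm}\label{sec:seesaw}
This section treats the non-distributed problem
\begin{equation}\label{eqn:template}
\min_{x\in\mathcal X}\ f(x)+g(x)+h(Kx).
\end{equation}
Here $\mathcal X$ and $\mathcal Y$ are Euclidean spaces, $K:\mathcal X\to\mathcal Y$ is linear, $g$ and $h$ are proper lsc convex, and $f$ is convex with an $L$-Lipschitz gradient. The saddle points of \eqref{eqn:template} are the zeros of the monotone operator
\[
\mathcal M(x,y)=\bigl(\nabla f(x)+\partial g(x)+K^\top y\bigr)\times\bigl(\partial h^*(y)-Kx\bigr).
\]
If $(u,v)\in\mathcal M(x,y)$, then $u$ is an optimality residual and $v$ is a constraint residual.

We begin with the inner solver. The argument is that of \cite{loz}, and we include it in the form needed here.

\begin{lemma}\label{lem:solve}
Let $F$ be $\mu$-strongly convex with an $\ell$-Lipschitz gradient, where $\mu>0$, and let $s\in\mathcal X$. There is a procedure $\Solve(F,s)$ that evaluates $\nabla F$ and the proximal operator of $g$ at $O(\sqrt{\ell/\mu})$ points and returns $(x,e)$ with
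\begin{equation}\label{eqn:solve}
e\in\nabla F(x)+\partial g(x),\qquad \|e\|\leq\frac\mu3\|x-s\|.
\end{equation}
Its only other operations are linear combinations with coefficients determined by $\ell$ and $\mu$.
\end{lemma}

\begin{proof}
Let $J\geq0$ be the least integer with $2^J\mu\geq\ell$, so that $2^J\mu<2\ell$. Put $\Psi_0=F+g$ and $z_{-1}=s$. For $i=0,\dots,J$, let $z_i$ be the result of $t_i=\lceil125\sqrt{\ell/(2^i\mu)}\rceil$ steps of FISTA on $\Psi_i$, started at $z_{i-1}$ with step size $1/(3\ell)$, and put
\[
\Psi_{i+1}=\Psi_i+\frac{2^i\mu}{2}\|\cdot-z_i\|^2 .
\]
For $i\leq J$, the smooth part $F_i=\Psi_i-g$ is $2^i\mu$-strongly convex with a $3\ell$-Lipschitz gradient. Finally, let $x=z_{J+1}$ be the result of one proximal-gradient step on $\Psi_J$ from $z_J$, with the same step size. The total number of steps is $O(\sqrt{\ell/\mu})$.

Let $\hat z_i$ minimise $\Psi_i$, and write $d=\|s-\hat z_0\|$ and $\vartheta=1/36$. Strong convexity and \eqref{eqn:fista} give $\|z_i-\hat z_i\|\leq\vartheta\|z_{i-1}-\hat z_i\|$. Adding the inequalities $\Psi_{i+1}(\hat z_{i+1})\leq\Psi_{i+1}(\hat z_i)$ and $\Psi_i(\hat z_i)\leq\Psi_i(\hat z_{i+1})$ gives $\|z_i-\hat z_{i+1}\|\leq\|z_i-\hat z_i\|$. Hence
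\[
\|z_i-\hat z_i\|\leq\vartheta^{i+1}d\quad\text{and}\quad\|z_{i+1}-z_i\|\leq2\vartheta^{i+1}d\qquad(0\leq i\leq J).
\]
For $i=J$, the second bound holds because the proximal-gradient map is nonexpansive and fixes $\hat z_J$.

The vector $e'=\nabla F_J(x)-\nabla F_J(z_J)-3\ell(x-z_J)$ belongs to $\partial\Psi_J(x)$, and $\|e'\|\leq3\ell\|x-z_J\|\leq6\vartheta\mu d$. Therefore $e=e'-\sum_{i=0}^{J-1}2^i\mu(x-z_i)$ belongs to $\partial\Psi_0(x)$, and
\[
\|e\|\leq6\vartheta\mu d+\sum_{i\geq0}2^i\mu\,\frac{2\vartheta^{i+1}d}{1-\vartheta}\leq9\vartheta\mu d=\frac{\mu d}{4}.
\]
Strong convexity gives $\mu\|x-\hat z_0\|\leq\|e\|$. Thus $4\|e\|\leq\mu d\leq\mu\|x-s\|+\|e\|$, which is \eqref{eqn:solve}.
\end{proof}

For $\sigma>0$, let $h_\sigma(z)=\min_w\{h(w)+\frac\sigma2\|z-w\|^2\}$. This function is convex, and its gradient $\nabla h_\sigma(z)=\prox_{\sigma h^*}(\sigma z)$ is $\sigma$-Lipschitz. The seesaw algorithm is stated as Algorithm~\ref{alg:seesaw}. Mode O reduces the optimality residual geometrically, and mode C does the same for the constraint residual.

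\begin{algorithm}[!ht]
\caption{Seesaw algorithm for \eqref{eqn:template}.}\label{alg:seesaw}
\begin{algorithmic}[1]
\STATE Choose $\kappa,R,Y>0$ and a mode, O or C;
\STATE Set $\tau_0=\kappa R/Y$, $\sigma_0=\kappa Y/R$, $x^{-1}=u^{-1}=0$ and $y^{-1}=0$;
\FOR{$j\geq0$}
\STATE Set the step sizes $(\tau_j,\sigma_j)$, the centre $(a^j,b^j)$ and the warm start $s^j$:
\[
\begin{array}{llll}
\text{O:}&(\tau_j,\sigma_j)=(2^j\tau_0,2^{-j}\sigma_0),&(a^j,b^j)=(0,y^{j-1}),&s^j=x^{j-1};\\[2pt]
\text{C:}&(\tau_j,\sigma_j)=(2^{-j}\tau_0,2^{j}\sigma_0),&(a^j,b^j)=(x^{j-1},0),&s^j=x^{j-1}-\tau_ju^{j-1}.
\end{array}
\]
\STATE With $F^j(x)=f(x)+h_{\sigma_j}(Kx+b^j/\sigma_j)+\frac{1}{2\tau_j}\|x-a^j\|^2$, update
\[
\begin{aligned}
(x^j,e^j)&=\Solve(F^j,s^j),&\qquad u^j&=e^j+(a^j-x^j)/\tau_j,\\
y^j&=\prox_{\sigma_jh^*}(b^j+\sigma_jKx^j),& v^j&=(b^j-y^j)/\sigma_j .
\end{aligned}
\]
\ENDFOR
\end{algorithmic}
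\end{algorithm}

\begin{remark}[Intuition for the stages]
The product $\tau_j\sigma_j=\kappa^2$ is constant, so the operator $K$ contributes equally to the condition number of every stage. The variable with the growing step size is always centred at the origin. Its residual therefore halves at each stage for as long as the variable stays bounded. The danger is that the other residual might grow a little at every stage. The identity
\begin{equation}\label{eqn:identity}
2\langle z'-2z,z'-z\rangle=3\|z'-z\|^2-\|z'\|^2+\|z\|^2
\end{equation}
shows that, because the centre is fixed, these increments telescope.
\end{remark}

\begin{theorem}\label{thm:seesaw}
Suppose that \eqref{eqn:template} has a saddle point $(x^*,y^*)$ with $\|x^*\|\leq R$ and $\|y^*\|\leq Y$. Then the sequences of Algorithm~\ref{alg:seesaw} satisfy $(u^j,v^j)\in\mathcal M(x^j,y^j)$ for all $j\geq0$, and the following hold.
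\begin{enumerate}[(i)]
\item In both modes, $\kappa^2\|u^0\|^2\leq5Y^2$ and $\kappa^2\|v^0\|^2\leq2R^2$.\label{it:first}
\item In mode O,\label{it:O}
\[
\kappa^2\|v^j\|^2\leq2R^2+\|x^j\|^2,\qquad \|u^j\|\leq\frac{2}{\tau_j}\max\{\|x^j\|,\|x^{j-1}\|\}.
\]
\item In mode C,\label{it:C}
\[
\kappa^2\|u^j\|^2\leq5Y^2+\frac32\|y^{j-1}\|^2,\qquad \|v^j\|=\frac{\|y^j\|}{\sigma_j},
\]
and $\|x^j-x^{j-1}\|\leq2\tau_j\max\{\|u^j\|,\|u^{j-1}\|\}$.
\item Stages $0,\dots,m$ use $O\bigl((m+1)(1+\kappa\|K\|)+\sqrt{L\max\{\tau_0,\tau_m\}}\bigr)$ evaluations of $\nabla f$, $K$, $K^\top$ and the proximal operators of $g$ and $h^*$.\label{it:cost}
\end{enumerate}
\end{theorem}

\begin{proof}
The function $F^j$ is $(1/\tau_j)$-strongly convex, and its gradient is $(L+\sigma_j\|K\|^2+1/\tau_j)$-Lipschitz. By Lemma~\ref{lem:solve}, stage $j$ costs $O(1+\kappa\|K\|+\sqrt{L\tau_j})$ evaluations. Summing over $j$ gives \ref{it:cost}.

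Since $\nabla F^j(x^j)=\nabla f(x^j)+K^\top y^j+(x^j-a^j)/\tau_j$, the inclusion in \eqref{eqn:solve} and the definition of $y^j$ give $(u^j,v^j)\in\mathcal M(x^j,y^j)$. The inequality in \eqref{eqn:solve} reads
\begin{equation}\label{eqn:relative}
\tau_j\|e^j\|\leq\tfrac13\|x^j-s^j\|.
\end{equation}
Write $\Delta x^j=x^j-x^{j-1}$, and likewise for the other sequences. Monotonicity of $\mathcal M$ gives
\begin{equation}\label{eqn:monotone}
\langle\Delta u^j,\Delta x^j\rangle+\langle\Delta v^j,\Delta y^j\rangle\geq0\qquad(j\geq1).
\end{equation}

\ref{it:first} In both modes, $s^0=0$, $x^0=\tau_0(e^0-u^0)$ and $y^0=-\sigma_0v^0$. By \eqref{eqn:relative}, $\|e^0\|\leq\frac12\|u^0\|$, and so $\langle u^0,x^0\rangle\leq-\frac{\tau_0}2\|u^0\|^2$. Monotonicity gives $\langle u^0,x^0-x^*\rangle+\langle v^0,y^0-y^*\rangle\geq0$. Hence
\[
\frac{\tau_0}{2}\|u^0\|^2+\sigma_0\|v^0\|^2\leq R\|u^0\|+Y\|v^0\|.
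\]
For $\alpha=\kappa\|u^0\|/Y$ and $\beta=\kappa\|v^0\|/R$, this says that $\frac12(\alpha-1)^2+(\beta-\frac12)^2\leq\frac34$. It follows that $\alpha^2\leq5$ and $\beta^2\leq2$.

\ref{it:O} In this mode, $\tau_ju^j=\tau_je^j-x^j$ and $\Delta y^j=-\sigma_jv^j$, and \eqref{eqn:relative} becomes $\tau_j\|e^j\|\leq\frac13\|\Delta x^j\|$. The bound on $\|u^j\|$ follows at once. For $j\geq1$, multiply \eqref{eqn:monotone} by $2\tau_j=4\tau_{j-1}$ to obtain
\begin{align*}
2\kappa^2\langle\Delta v^j,v^j\rangle+2\langle x^j-2x^{j-1},\Delta x^j\rangle
&\leq2\langle\tau_je^j-2\tau_{j-1}e^{j-1},\Delta x^j\rangle\\
&\leq\tfrac23\|\Delta x^j\|^2+\tfrac43\|\Delta x^{j-1}\|\|\Delta x^j\|\\
&\leq2\|\Delta x^j\|^2+\|\Delta x^{j-1}\|^2 .
\end{align*}
Now use \eqref{eqn:identity} and $2\langle\Delta v^j,v^j\rangle\geq\|v^j\|^2-\|v^{j-1}\|^2$. We find that
\[
\kappa^2\|v^j\|^2-\|x^j\|^2+\|\Delta x^j\|^2
\]
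is nonincreasing in $j$. At $j=0$ it equals $\kappa^2\|v^0\|^2\leq2R^2$, which gives the bound on $\|v^j\|$.

\ref{it:C} In this mode, $v^j=-y^j/\sigma_j$, $\Delta x^j=\tau_j(e^j-u^j)$ and $x^j-s^j=\tau_j(e^j-\Delta u^j)$. Thus \eqref{eqn:relative} implies $\|e^j\|\leq\frac12\|\Delta u^j\|$, and the claims about $\|v^j\|$ and $\|\Delta x^j\|$ follow. For $j\geq1$, multiply \eqref{eqn:monotone} by $2\sigma_j=4\sigma_{j-1}$ to obtain
\[
2\kappa^2\langle\Delta u^j,u^j\rangle+2\langle y^j-2y^{j-1},\Delta y^j\rangle\leq2\kappa^2\langle\Delta u^j,e^j\rangle\leq\kappa^2\|\Delta u^j\|^2 .
\]
Put $V_j=\kappa^2\|u^j\|^2-\|y^j\|^2$. By \eqref{eqn:identity} and $2\langle\Delta u^j,u^j\rangle=\|u^j\|^2-\|u^{j-1}\|^2+\|\Delta u^j\|^2$, the last inequality is $V_j+3\|\Delta y^j\|^2\leq V_{j-1}$. In particular, $V_{j-1}\leq V_0\leq5Y^2$. Young's inequality gives $\|y^j\|^2\leq3\|\Delta y^j\|^2+\frac32\|y^{j-1}\|^2$, and the bound on $\|u^j\|$ follows for $j\geq1$. For $j=0$ it is \ref{it:first}.
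\end{proof}

If $h$ is $Y$-Lipschitz, then $\dom h^*\subseteq\B_Y$. We therefore have the following immediate consequence.

\begin{corollary}\label{cor:seesaw}
In the setting of Theorem~\ref{thm:seesaw}, the following hold for all $j\geq0$.
\begin{enumerate}[(i)]
\item If $\dom g\subseteq\B_R$, then mode O gives $\|v^j\|\leq2R/\kappa$ and $\|u^j\|\leq2^{1-j}Y/\kappa$.\label{it:corO}
\item If $h$ is $Y$-Lipschitz, then mode C gives $\|u^j\|\leq3Y/\kappa$ and $\|v^j\|\leq2^{-j}R/\kappa$.
\end{enumerate}
\end{corollary}

\section{Decentralised seesaw algorithm}\label{sec:decentralised}
We now apply Algorithm~\ref{alg:seesaw} to \eqref{eqn:main}. Take $\mathcal X=\mathcal Y=\R^{n\times p}$ with the inner product \eqref{eqn:normalise}, $K=((I-W)/2)^{1/2}$, $h=\iota_{\{0\}}$ and $Y=\sqrt\chi\,G$. Then $\by^j=\mathbf b^j+\sigma_jK\bx^j$ and $\mathbf v^j=-K\bx^j$. In terms of $\bq^j=K\by^j$ and $\bp^j=K\mathbf b^j$, only $K^2$ appears, and we obtain Algorithm~\ref{alg:decentralised}.

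\begin{algorithm}[!ht]
\caption{Decentralised seesaw algorithm for \eqref{eqn:main}.}\label{alg:decentralised}
\begin{algorithmic}[1]
\STATE Choose $\kappa>0$ and a mode, O or C;
\STATE Set $\tau_0=\kappa R/(\sqrt\chi\,G)$ and $\bx^{-1}=\bu^{-1}=\bq^{-1}=0$;
\FOR{$j\geq0$}
\STATE Set $\sigma_j=\kappa^2/\tau_j$, where
\[
\begin{array}{llll}
\text{O:}&\tau_j=2^j\tau_0,&(\ba^j,\bp^j)=(0,\bq^{j-1}),&\bs^j=\bx^{j-1};\\[2pt]
\text{C:}&\tau_j=2^{-j}\tau_0,&(\ba^j,\bp^j)=(\bx^{j-1},0),&\bs^j=\bx^{j-1}-\tau_j\bu^{j-1}.
\end{array}
\]
\STATE With $\nabla F^j(\bx)=\nabla f(\bx)+\bp^j+\frac{\sigma_j}{2}(I-W)\bx+(\bx-\ba^j)/\tau_j$, update
\[
(\bx^j,\be^j)=\Solve(F^j,\bs^j),\qquad \bq^j=\bp^j+\frac{\sigma_j}{2}(I-W)\bx^j,\qquad \bu^j=\be^j+\frac{\ba^j-\bx^j}{\tau_j}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step of $\Solve$ takes one iteration of the network. The number of steps is fixed in advance, so the agents never need a norm or any other global quantity computed from the iterates. Moreover,
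\begin{equation}\label{eqn:certificate}
\bu^j\in\nabla f(\bx^j)+\partial g(\bx^j)+\bq^j\quad\text{and}\quad\bq^j\in\ran K,
\end{equation}
so the algorithm also produces the certificate in Definition~\ref{def:solution}.

Since $\iota_{\{0\}}$ is not Lipschitz, mode C needs another way to bound the dual variable. Hypothesis (H) provides one.

\begin{lemma}\label{lem:heterogeneity}
If {\rm(H)} holds, then
\begin{equation}\label{eqn:penalty}
\phi(\bar\bx)\leq\phi(\bx)+G\|\bx-\bar\bx\|\qquad\text{for all }\bx\in\dom\phi .
\end{equation}
If, in addition, \eqref{eqn:main} has a solution in $\B_R$, then {\rm(S)} holds.
\end{lemma}

\begin{proof}
The functions $\phi_i-\bar\phi$ are $G$-Lipschitz on the common domain and sum to zero. By Jensen's inequality,
\[
\phi(\bx)=\frac1n\sum_{i}\bar\phi(x_i)+\frac1n\sum_i(\phi_i-\bar\phi)(x_i)\geq\bar\phi(\bar x)-\frac Gn\sum_i\|x_i-\bar x\|,
\]
which gives \eqref{eqn:penalty}. Let every row of $\bx^*$ equal a solution $x^*\in\B_R$. By \eqref{eqn:penalty}, $\bx^*$ minimises $\phi(\bx)+G\|\bx-\bar\bx\|$. The second term is continuous, so the sum rule yields $\bs^*\in\partial\phi(\bx^*)$ with rows summing to zero and $\|\bs^*\|\leq G$.
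\end{proof}

The next theorem establishes the upper bound in \eqref{eqn:law}.

\begin{theorem}\label{thm:upper}
Suppose that {\rm(S)} holds and that $\ko,\kc\geq1$. For every connected graph and mixing matrix, Algorithm~\ref{alg:decentralised} has the following properties.
\begin{enumerate}[(i)]
\item Under {\rm(B)}, mode O with $\kappa=2\sqrt\chi\,\kc$ gives, for all $j\geq0$,\label{it:upO}
\[
\sqrt\chi\|K\bx^j\|\leq\ec,\qquad\|\bu^j\|\leq2^{-j}G/\kc .
\]
\item Under {\rm(H)}, mode C with $\kappa=4\sqrt\chi\,\ko$ gives, for all $j\geq0$,\label{it:upC}
\[
\|\bu^j\|\leq\eo,\qquad\sqrt\chi\|K\bx^j\|\leq2^{-j}R/\ko,\qquad\|\bx^j-\bx^{j-1}\|\leq2^{3-j}R .
\]
\item For each class in Table~\ref{tab:law}, a suitable choice of parameters gives an $(\eo,\ec)$-solution in $O(\sqrt{LR/\eo}+\sqrt\chi\,\Lambda)$ iterations.\label{it:upcost}
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $\bs^*$ from (S) lies in $\ran K$, so $K\by^*=-\bs^*$ for some $\by^*\in\ran K$. By \eqref{eqn:chi}, $\|\by^*\|\leq Y$. Thus $(\bx^*,\by^*)$ is a saddle point, and Theorem~\ref{thm:seesaw} applies.

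\ref{it:upO} This is Corollary~\ref{cor:seesaw}\ref{it:corO}.

\ref{it:upC} Here $\kappa=4Y/\eo$ and $\tau_0=4R/\eo$. We show by induction that $\|\bu^j\|\leq\eo$ and $\|\by^j\|\leq2Y$. Both hold for $j=-1$. If they hold for $j-1$, then Theorem~\ref{thm:seesaw}\ref{it:C} gives $\kappa^2\|\bu^j\|^2\leq11Y^2$, so $\|\bu^j\|\leq\eo$. Next, recall that $\bu^j-K\by^j\in\partial\phi(\bx^j)$ and $\by^j=\sigma_jK\bx^j$. The subgradient inequality, \eqref{eqn:penalty} and \eqref{eqn:chi} give
\begin{align*}
\|\by^j\|\|K\bx^j\|=\langle K\by^j,\bx^j-\bar\bx^j\rangle
&\leq\phi(\bar\bx^j)-\phi(\bx^j)+\langle\bu^j,\bx^j-\bar\bx^j\rangle\\
&\leq(G+\eo)\sqrt\chi\,\|K\bx^j\|\leq2Y\|K\bx^j\| .
\end{align*}
Since $\by^j=0$ whenever $K\bx^j=0$, we get $\|\by^j\|\leq2Y$, completing the induction. The other two bounds now follow from Theorem~\ref{thm:seesaw}\ref{it:C}.

\ref{it:upcost} In every case below, $\kappa\geq1$ and $\max\{\tau_0,\tau_m\}\leq4R/\eo$. By Theorem~\ref{thm:seesaw}\ref{it:cost}, stages $0,\dots,m$ then take $O(\sqrt{LR/\eo}+(m+1)\kappa)$ iterations.

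For $\cP$, replace $G$ by $\max\{G,\kc\eo\}$. This preserves (S) and $\Lambda$, and makes $\ko\geq\kc$. Take $\kappa=4\sqrt\chi\,\ko$ and $m=0$, and apply Theorem~\ref{thm:seesaw}\ref{it:first}.

For $\cP_{\rm B}$, use the result for $\cP$ if $\kc\geq\ko$. Otherwise use \ref{it:upO} with $m=\lceil\log_2(\ko/\kc)\rceil$.

For $\cP_{\rm H}$, use the result for $\cP$ if $\ko\geq\kc$. Otherwise use \ref{it:upC} with $m=\lceil\log_2(\kc/\ko)\rceil$.

For $\cP_{\rm BH}$, use the result for $\cP_{\rm B}$ if $\ko\geq\kc$, and the result for $\cP_{\rm H}$ otherwise.
\end{proof}

Mode C can be run indefinitely, and it needs (H) only on a bounded set.

\begin{corollary}[Linear convergence]\label{cor:linear}
Suppose that the $g_i$ are finite-valued and that \eqref{eqn:main} has a solution in $\B_R$. Choose $G$ so that every $\phi_i$ is $(G/2)$-Lipschitz on $\B_{16\sqrt nR}$, and let $0<\eo\leq G$. Then mode C with $\kappa=4\sqrt\chi\,\ko$ generates iterates with
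\[
\|\bx^j-\bx^\infty\|\leq2^{3-j}R\qquad(j\geq0),
\]
where all rows of $\bx^\infty$ equal one point $x^\infty$. This point minimises $\bar\phi-\langle u,\cdot\rangle$ for some $u$ with $\|u\|\leq\eo$. The iterate $\bx^j$ is available after $O(\sqrt{LR/\eo}+(j+1)\sqrt\chi\,G/\eo)$ iterations. The same conclusions hold for every problem in $\cP_{\rm H}$.
\end{corollary}

\begin{proof}
Such a $G$ exists because finite convex functions are Lipschitz on bounded sets, and (S) follows from the sum rule. In the induction for Theorem~\ref{thm:upper}\ref{it:upC}, inequality \eqref{eqn:penalty} is used only at $\bx^j$, and only after $\|\bu^i\|\leq\eo$ has been shown for all $i\leq j$. At that point Theorem~\ref{thm:seesaw}\ref{it:C} gives $\|\bx^j\|\leq\sum_{i\geq0}2^{3-i}R=16R$, so the rows of $\bx^j$ and their mean lie in $\B_{16\sqrt nR}$. The proof of \eqref{eqn:penalty} uses the Lipschitz property only at these points. Hence the conclusions of Theorem~\ref{thm:upper}\ref{it:upC} hold.

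Summing the bounds on $\|\bx^j-\bx^{j-1}\|$ gives the stated convergence, and $K\bx^\infty=0$. The sequences $(\bu^j)$ and $(\bq^j)$ are bounded and $\partial\phi$ has a closed graph. Passing to a subsequence in \eqref{eqn:certificate} and averaging the rows, we obtain $u\in\partial\bar\phi(x^\infty)$ with $\|u\|\leq\eo$. The iteration count is Theorem~\ref{thm:seesaw}\ref{it:cost}.
\end{proof}

\begin{remark}[Comparison with Fast PG-EXTRA]
Fix the problem and the network, and tune Algorithm~\ref{alg:decentralised} to a budget of $k$ iterations. On $\cP_{\rm B}$, it gives a squared optimality residual of $O(1/k^4)$ together with a squared consensus error of $O(\log^2k/k^2)$. On $\cP_{\rm H}$, it gives a squared consensus error of $O(1/k^a)$, for any fixed $a$, together with a squared optimality residual of $O(\log^2k/k^2)$. The constants here depend on the problem, the network and $a$. The corresponding rates in \cite{ptt} are $o(1/k^2)$ for both quantities.
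\end{remark}

\begin{remark}[Communication cost]
If the agents can evaluate the proximal operator of the whole of $\phi_i$, then we may take $f_i=0$. The number of communication rounds is then $O(\sqrt\chi\,\Lambda)$. The next section shows that this cannot be improved by allowing more proximal steps between rounds.
\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section we show that Theorem~\ref{thm:upper}\ref{it:upcost} is optimal for all four classes. No linear-span condition is placed on the algorithms.

\begin{definition}\label{def:algorithm}
Let $N,Q\geq1$. An \emph{$(N,Q)$-algorithm} runs for $N$ iterations. In each iteration, agent $i$ evaluates $\nabla f_i$ at one point and $\prox_{\tau g_i}$ for at most $Q$ choices of point and step size $\tau>0$. It then sends messages of any size to its neighbours. After the last iteration it outputs a point $x_i$. Every query, message and output is an arbitrary deterministic function of the answers and messages that the agent has received. The network, the problem class and the tolerances are known to all agents.
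\end{definition}

Throughout, $S_0$ and $S_1$ are sets of at least $n/3$ agents each, at graph distance $D\geq1$ from one another. We assume that $p\geq n(NQ+1)+N+2$, and we set $T=\lceil N/D\rceil+2$.

The hard problems are built from orthonormal vectors $w_1,\dots,w_T\in\R^p$. Write $\xi_s(x)=\langle w_s,x\rangle$, with $\xi_0=\xi_{T+1}=0$, and let $\Pi$ be the orthogonal projection onto the span of the $w_s$. A \emph{chain} is a list $c=(c_1,\dots,c_{T+1})$ of real functions, called \emph{links}, such that $c_s$ depends only on $(\xi_{s-1},\xi_s)$ and $|c_s|$ is convex. For $s\geq2$, we also require that $c_s$ vanishes when $\xi_{s-1}=\xi_s=0$. For $k\in\{0,1\}$, let $c_{[k]}$ collect the links with $s\equiv k\pmod 2$. We consider problems of the form
\begin{equation}\label{eqn:hard}
f_i=0,\qquad g_i=g_0+\psi_i,\qquad
\psi_i=\begin{cases}\omega(\|c_{[k]}(\cdot)\|),&i\in S_k,\\ 0,&i\notin S_0\cup S_1.\end{cases}
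\end{equation}
Here $\omega(t)=Gt/3$ or $\omega=\iota_{\{0\}}$, and $g_0$ is a proper lsc convex function that involves none of $w_2,\dots,w_T$. In every case below, the $g_i$ are proper.

\begin{lemma}\label{lem:hidden}
For every $(N,Q)$-algorithm and every family of problems of the form \eqref{eqn:hard}, the vectors $w_1,\dots,w_T$ can be chosen so that all outputs satisfy $\xi_T(x_i)=0$.
\end{lemma}

\begin{proof}
For any choice of the vectors, consider the following \emph{truncated run}. In iteration $t$, put $l=\lceil t/D\rceil+1\in\{2,\dots,T-1\}$. Answer the proximal queries using the function $g_i^l\leq g_i$ obtained by replacing all links of index greater than $l$ by zero. An answer given in this iteration to an agent of $S_k$ is assigned \emph{rank} $l$ if $l\equiv k\pmod2$, and rank $l-1$ otherwise. The outputs are assigned rank $T-1$.

We claim that an item of rank $r$ depends only on $w_1,\dots,w_r$. This is clear for the outputs and when $l\equiv k$. Suppose that $l\not\equiv k$. Up to iteration $(l-1)D$, the vector $w_l$ enters the run only through $c_l$. This link belongs to $S_{1-k}$ and is first used in iteration $(l-2)D+1$. Information needs $D$ rounds to reach $S_k$, so $w_l$ cannot affect a query there before iteration $(l-1)D+1>t$. This proves the claim.

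We may therefore choose $w_1,\dots,w_T$ in turn, taking $w_s$ orthogonal to its predecessors and to all items of rank less than $s$. There are at most $n(NQ+1)$ items, so the dimension suffices.

Let $z$ be an answer of rank $r$ given to agent $i$. The links of this agent that were replaced by zero have index at least $r+2$, so they vanish at $z$. Hence $g_i^l(z)=g_i(z)$. Since $g_i^l\leq g_i$, the point $z$ is also the correct answer for $g_i$. The truncated run is thus the true run, and its outputs are orthogonal to $w_T$.
\end{proof}

We use two chains, which are mirror images of one another. For $\delta\in(0,1]$, put $\rho=e^{-\delta}$ and $\gamma=\sqrt{1-\rho^2}$. Then
\[
\sum_{t\geq0}\rho^t\leq\frac2\delta,\qquad\sum_{t\geq0}\rho^{2t}=\frac1{\gamma^2},\qquad\gamma^2\geq\frac\delta2 .
\]

The \emph{forward chain} has $c_1=\xi_1-\gamma R/2$, $c_s=\xi_s-\rho\xi_{s-1}$ for $2\leq s\leq T$, and $c_{T+1}=0$. It vanishes at $x^\circ=\frac{\gamma R}{2}\sum_s\rho^{s-1}w_s\in\B_{R/2}$, and $\xi_s(x-x^\circ)=\sum_{t\leq s}\rho^{s-t}c_t(x)$. Young's convolution inequality and the Cauchy--Schwarz inequality show that, if $\xi_T(x)=0$, then
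\begin{equation}\label{eqn:forward}
\|\Pi(x-x^\circ)\|\leq\frac2\delta\|c(x)\|,\qquad\|c(x)\|\geq\frac{\delta R}{4}\rho^{T-1}.
\end{equation}

The \emph{backward chain} has $c_1=c_{T+1}=0$ and $c_s=\xi_{s-1}-\rho\xi_s$ for $2\leq s\leq T$. Its links are linear and vanish at $d=\gamma\sum_s\rho^{T-s}w_s$. We have $\|d\|\leq1$ and $\xi_1(d)=\gamma\rho^{T-1}$. Moreover,
\begin{equation}\label{eqn:backsum}
\xi_s=\rho^{T-s}\xi_T+\sum_{t=s+1}^T\rho^{t-s-1}c_t .
\end{equation}
The same two inequalities show that, if $\xi_T(x)=0$, then
\begin{equation}\label{eqn:backward}
\|\Pi x\|\leq\frac2\delta\|c(x)\|,\qquad\gamma|\xi_1(x)|\leq\|c(x)\| .
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that $\min\{\ko,\kc\}\geq2000$ and $\kc\geq4\sqrt n$. If an $(N,Q)$-algorithm outputs an $(\eo,\ec)$-solution for every problem on $\R^p$ in one of the classes of Table~\ref{tab:law}, then
\[
N\geq\max\left\{\frac1{10}\sqrt{\frac{LR}{\eo}},\ \frac{D\Lambda}{1000}\right\}.
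\]
\end{theorem}

\begin{proof}
We use five problems. In each of them, $\bx$ denotes the output and is assumed to be an $(\eo,\ec)$-solution. Thus there are $s_i\in\partial\phi_i(x_i)$ whose mean satisfies $\|\bar s\|\leq\eo$. Also, $\|x_i-\bar x\|\leq\sqrt n\,\ec\leq R/4$ for every $i$. In the first four problems the vectors $w_s$ are given by Lemma~\ref{lem:hidden}, so $\xi_T(x_i)=\xi_T(\bar x)=0$. We start with two estimates that are used repeatedly.

First, suppose that $g_0$ contains the term $\iota_{\B_R}$. Its contribution to $\bar s$ has the form $\nu=\frac1n\sum_i\lambda_ix_i$, where $\lambda_i\geq0$, and $\lambda_i=0$ unless $\|x_i\|=R$. If $\|x_i\|=R$ and $\|z\|\leq R/2$, then $\langle x_i,\bar x-z\rangle\geq R^2-R^2/4-R^2/2$. Hence
\begin{equation}\label{eqn:normal}
\langle\nu,\bar x-z\rangle\geq\frac R4\|\nu\|\qquad\text{whenever }\|z\|\leq R/2 .
\end{equation}

Second, links of the same parity involve disjoint coordinates, so $c_{[0]}$ and $c_{[1]}$ are $\sqrt2$-Lipschitz for all the chains that we use. Suppose that $\omega(t)=Gt/3$. Then each $\psi_i$ is $(G/2)$-Lipschitz, so (H) holds. By Lemma~\ref{lem:heterogeneity}, (S) holds as soon as there is a solution in $\B_R$. Furthermore, $\frac1n\sum_i\psi_i\geq\frac G9\|c\|$. Let $\bar a$ be the mean of any $a_i\in\partial\psi_i(x_i)$. If $c(z)=0$, then
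\[
\langle a_i,\bar x-z\rangle\geq\psi_i(x_i)-\tfrac G2\|x_i-\bar x\|\geq\psi_i(\bar x)-G\|x_i-\bar x\|.
\]
Averaging over $i$ gives
\begin{equation}\label{eqn:subgradient}
\langle\bar a,\bar x-z\rangle\geq\frac G9\|c(\bar x)\|-G\ec\qquad\text{whenever }c(z)=0 .
\end{equation}

\emph{Problem 1: class $\cP_{\rm BH}$ with $\kc\geq\ko$.} Take the forward chain with $\delta=500/\ko$, $\omega(t)=Gt/3$ and $g_0=\iota_{\B_R}$. Then $\bar s=\bar a+\nu$, and the assumption $\kc\geq\ko$ means that $G\ec\leq R\eo$. Taking $z=x^\circ$ in \eqref{eqn:normal} and \eqref{eqn:subgradient} gives
\[
\tfrac32R\eo\geq\langle\bar s,\bar x-x^\circ\rangle\geq\tfrac R4\|\nu\|-R\eo .
\]
Hence $\|\nu\|\leq10\eo$ and $\|\bar a\|\leq11\eo$. Now take $z=\bar x-\Pi(\bar x-x^\circ)$ in \eqref{eqn:subgradient}. By \eqref{eqn:forward},
\[
\frac G9\|c(\bar x)\|-G\ec\leq\frac{22\eo}{\delta}\|c(\bar x)\|\leq\frac G{18}\|c(\bar x)\|,
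\]
so $\|c(\bar x)\|\leq18\ec$. The second part of \eqref{eqn:forward} then gives $e^{\delta(T-1)}\geq\frac{500}{72}\,\kc/\ko\geq e\,\kc/\ko$. That is,
\begin{equation}\label{eqn:P1}
T-1\geq\frac{\ko}{500}\left(1+\log\frac{\kc}{\ko}\right).
\end{equation}

\emph{Problem 2: class $\cP_{\rm BH}$ with $\ko\geq\kc$.} Take the backward chain with $\delta=500/\kc$, $\omega(t)=Gt/3$ and $g_0=\iota_{\B_R}-\frac{\gamma G}{18}\xi_1$. Then $\bar s=\bar a+\nu-\frac{\gamma G}{18}w_1$ and $R\eo\leq G\ec$. Taking $z=0$ in \eqref{eqn:normal} and \eqref{eqn:subgradient}, and using \eqref{eqn:backward}, gives
\[
G\ec\geq\langle\bar s,\bar x\rangle\geq\frac G9\|c(\bar x)\|-G\ec-\frac G{18}\|c(\bar x)\|.
\]
Hence $\|c(\bar x)\|\leq36\ec$ and $\|\Pi\bar x\|\leq72\ec/\delta\leq R/4$.

Now let $z=\Pi\bar x+\frac R4d\in\B_{R/2}$. The vector $\bar x-z=(I-\Pi)\bar x-\frac R4d$ has norm at most $\frac54R$. Every link is constant in this direction, so $\langle\bar a,\bar x-z\rangle=0$. By \eqref{eqn:normal},
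\[
\frac54R\eo\geq\langle\bar s,\bar x-z\rangle\geq\frac{\gamma G}{18}\cdot\frac R4\,\xi_1(d)\geq\frac{\delta GR}{144}\rho^{T-1}.
\]
Thus $e^{\delta(T-1)}\geq\frac{500}{180}\,\ko/\kc\geq e\,\ko/\kc$. That is,
\begin{equation}\label{eqn:P2}
T-1\geq\frac{\kc}{500}\left(1+\log\frac{\ko}{\kc}\right).
\end{equation}

\emph{Problem 3: class $\cP_{\rm B}$.} Take the forward chain with $\delta=1/(T-1)$, $\omega=\iota_{\{0\}}$ and $g_0=\iota_{\B_R}$. Then (S) holds with $x^*=x^\circ$ and $s_i^*=0$. Each $S_k$ contains an agent with $\|x_i-\bar x\|\leq\sqrt3\,\ec$, and $c_{[k]}(x_i)=0$ because $x_i\in\dom g_i$. Hence $\|c(\bar x)\|\leq\sqrt{12}\,\ec$. By \eqref{eqn:forward},
\begin{equation}\label{eqn:P3}
T-1\geq\frac{\kc}{4e\sqrt{12}}\geq\frac{\kc}{38}.
\end{equation}

\emph{Problem 4: class $\cP_{\rm H}$.} Take the backward chain with $\delta=1/(T-1)$, but with last link $c_{T+1}=(\xi_T-\gamma R)_+$. Let $\omega(t)=Gt/3$ and $g_0=-\frac{\gamma G}{18}\xi_1$. Since $\xi_T\leq c_{T+1}+\gamma R$, identity \eqref{eqn:backsum} gives $\gamma\xi_1\leq\|c\|+\gamma^2\rho^{T-1}R$ on all of $\R^p$. Therefore
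\[
\bar\phi\geq\frac G9\|c\|-\frac{\gamma G}{18}\xi_1\geq-\frac{G}{18}\gamma^2\rho^{T-1}R=\bar\phi(Rd).
\]
So $Rd\in\B_R$ is a solution, and the problem belongs to $\cP_{\rm H}$. The last link vanishes near each output $x_i$, so $\langle a_i,d\rangle=0$. Hence $\eo\geq|\langle\bar s,d\rangle|=\frac G{18}\gamma^2\rho^{T-1}$, which gives
\begin{equation}\label{eqn:P4}
T-1\geq\frac{\ko}{36e}\geq\frac{\ko}{98}.
\end{equation}

We now combine these bounds. For $\cP_{\rm BH}$ we use \eqref{eqn:P1} or \eqref{eqn:P2}, for $\cP_{\rm B}$ we use \eqref{eqn:P2} or \eqref{eqn:P3}, for $\cP_{\rm H}$ we use \eqref{eqn:P1} or \eqref{eqn:P4}, and for $\cP$ we use \eqref{eqn:P3} or \eqref{eqn:P4}. In every case $T-1\geq\Lambda/500$. Since $T-1\leq N/D+2$ and $\Lambda\geq2000$, it follows that $N\geq D\Lambda/1000$.

\emph{Problem 5: the smooth term.} This is the classical quadratic chain \cite{nesterov}. Redefine $T=N+1$. Put $\theta=R/(2\sqrt T)$, $c_1=\xi_1-\theta$, $c_s=\xi_s-\xi_{s-1}$ for $2\leq s\leq T$, and $c_{T+1}=0$. Give every agent $f_i=F:=\frac L8\|c\|^2$ and $g_i=\iota_{\B_R}$. Then $\nabla F$ is $L$-Lipschitz and $x^\circ=\theta\sum_sw_s\in\B_{R/2}$ is a solution, so the problem belongs to $\cP_{\rm BH}$.

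At a point orthogonal to $w_t,\dots,w_T$, the gradient of $F$ involves only $w_1,\dots,w_t$. We can therefore choose each $w_t$ in turn, orthogonal to its predecessors and to the gradient queries of iterations $1,\dots,t$. We take $w_T$ orthogonal to the outputs as well. Then $\sum_sc_s(\bar x)=-\theta$, so $\|c(\bar x)\|^2\geq\theta^2/T$. Since $\nabla F$ is affine, $\bar s=\nabla F(\bar x)+\nu$. By \eqref{eqn:normal},
\[
\frac32R\eo\geq\langle\nabla F(\bar x),\bar x-x^\circ\rangle=\frac L4\|c(\bar x)\|^2\geq\frac{LR^2}{16T^2}.
\]
Hence $2N\geq T\geq\sqrt{LR/(24\eo)}$, which completes the proof.
\end{proof}

\begin{remark}[Dependence on the network]
Consider a cycle whose length $n$ is divisible by six, with Metropolis weights $1/3$. Then $\chi=3/(2\sin^2(\pi/n))\leq n^2$. Two opposite arcs of $n/3$ agents are at distance $D>n/6\geq\sqrt\chi/6$. On these graphs, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to an absolute constant, which proves \eqref{eqn:law}. They also match on any family of networks with bounded $\chi$, since every graph admits sets $S_0,S_1$ with $D\geq1$.
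\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case cost of decentralised proximal-gradient algorithms as a function of both the optimality tolerance and the consensus tolerance. When only a saddle point is assumed, the order achieved by Fast PG-EXTRA is optimal for each residual. Bounded domains make the communication cost logarithmic in the optimality tolerance, and bounded heterogeneity makes it logarithmic in the consensus tolerance. The seesaw algorithm attains all of these bounds, and neither logarithm can be removed.

Our results have some limitations. The algorithm is tuned using $L$, $R$, $G$ and $\chi$, its constants have not been optimised, and we have not tested it numerically. The lower bounds concern deterministic algorithms in high dimension. It would be useful to know whether a single-loop algorithm can attain \eqref{eqn:law} without knowing these parameters.

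\appendix
\section{A linearly convergent variant of PG-EXTRA}\label{sec:appendix}
The mechanism behind mode C also works without an inner loop. Put $\tW=(I+W)/2=I-K^2$, and let $\tau_k=\tau\theta^k$ with $\theta\in(0,1]$. Given $\bx^0$ and $\bp^0\in\ran K$, consider
\begin{equation}\label{eqn:single}
\begin{aligned}
\bx^{k+1}&=\prox_{\tau_kg}\bigl(\tW\bx^k-\tau_k\nabla f(\bx^k)-\bp^k\bigr),\\
\bp^{k+1}&=\theta^2\bigl(\bp^k+K^2\bx^{k+1}\bigr).
\end{aligned}
\end{equation}
For $\theta=1$ this is PG-EXTRA. For $\theta<1$, the step size decays by the factor $\theta$ and the accumulated correction by the factor $\theta^2$. Geometric step sizes are classical for sharp problems \cite{goffin}, but no sharpness is assumed here.

\begin{theorem}\label{thm:single}
Suppose that, for each $i$, the functions $f_i$ and $g_i$ are Lipschitz on $\R^p$ with constants summing to at most $G$. Let $0<\varepsilon\leq G$ and $\theta=1-\varepsilon/(8\sqrt\chi\,G)$, and let $\tau>0$ satisfy $\tau L<1+\lambda_{\min}(W)$. If
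\begin{equation}\label{eqn:warm}
\|\bx^1-\bx^0\|_{\tW}^2+\|K\bx^1\|^2\leq(\tau\varepsilon/4)^2,
\end{equation}
then $\|\bx^{k+1}-\bx^k\|_{\tW}\leq\tau\varepsilon\theta^k$ for all $k\geq0$. Moreover, all agents converge linearly to a common point at which $\bar\phi$ has a subgradient of norm at most $\varepsilon$.
\end{theorem}

The first step of \eqref{eqn:single} is a PG-EXTRA step, and the left side of \eqref{eqn:warm} is its squared fixed point residual. When \eqref{eqn:main} has a solution, this residual tends to zero along PG-EXTRA \cite[Appendix~A]{ptt}. A suitable starting point is therefore reached after finitely many PG-EXTRA iterations.

\begin{proof}
Choose $\by^0\in\ran K$ with $\bp^0=\tau\theta K\by^0$, and define $\by^{k+1}=\theta\by^k+K\bx^{k+1}/\tau_k$. By induction, $\bp^k=\tau_k\theta K\by^k$. Put
\[
\bw^k=\frac{\bx^k-\bx^{k+1}}{\tau_k},\qquad\bd^k=\by^{k+1}-\by^k,\qquad\delta^2=\theta+\theta^{-1}-2=\frac{(1-\theta)^2}{\theta}.
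\]
The proximal step gives $\br^{k+1}\in\partial g(\bx^{k+1})$ with
\begin{equation}\label{eqn:w}
\tW\bw^k=\br^{k+1}+\nabla f(\bx^k)+K\by^{k+1}.
\end{equation}
By \eqref{eqn:chi} and $0\prec\tW\preceq I$, it follows that
\begin{equation}\label{eqn:ybound}
\|\by^{k+1}\|\leq\sqrt\chi\,\bigl(G+\|\bw^k\|_{\tW}\bigr).
\end{equation}

Let $k\geq1$. Subtract \eqref{eqn:w} at $k-1$ from \eqref{eqn:w} at $k$, and take the inner product with $2\bw^k$. The left side becomes
\[
\|\bw^k\|_{\tW}^2-\|\bw^{k-1}\|_{\tW}^2+\|\bw^k-\bw^{k-1}\|_{\tW}^2 .
\]
We bound the three terms on the right. Monotonicity of $\partial g$ gives $\langle\br^{k+1}-\br^k,\bw^k\rangle\leq0$. Cocoercivity of $\nabla f$ and Young's inequality give
\[
2\langle\nabla f(\bx^k)-\nabla f(\bx^{k-1}),\bw^k\rangle\leq\frac{\tau L}{2}\|\bw^k-\bw^{k-1}\|^2\leq\|\bw^k-\bw^{k-1}\|_{\tW}^2 .
\]
Finally, the recursion for $\by^k$ gives $K\bw^k=\delta^2\by^k-(\bd^k-\bd^{k-1})$, so
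\[
2\langle\bd^k,K\bw^k\rangle\leq\delta^2\bigl(\|\by^{k+1}\|^2-\|\by^k\|^2\bigr)-\|\bd^k\|^2+\|\bd^{k-1}\|^2 .
\]
Hence $E_k=\|\bw^k\|_{\tW}^2+\|\bd^k\|^2-\delta^2\|\by^{k+1}\|^2$ is nonincreasing.

Next we bound $E_0$. We have $\theta\geq7/8$ and $\theta\bd^0=K\bx^1/\tau-(1-\theta)\by^1$. By \eqref{eqn:warm} and \eqref{eqn:ybound}, $\|\bw^0\|_{\tW}\leq\varepsilon/4$ and $\|\bd^0\|\leq\frac87(\frac14+\frac5{32})\varepsilon\leq\varepsilon/2$. Thus $E_0\leq\varepsilon^2/2$. Since $\delta\sqrt\chi\leq\varepsilon/(4G)$ and $\varepsilon\leq G$, another use of \eqref{eqn:ybound} gives
\[
\|\bw^k\|_{\tW}^2\leq\frac{\varepsilon^2}{2}+\frac1{16}\bigl(\varepsilon+\|\bw^k\|_{\tW}\bigr)^2\leq\frac58\varepsilon^2+\frac18\|\bw^k\|_{\tW}^2 .
\]
Therefore $\|\bw^k\|_{\tW}\leq\varepsilon$, which is the first claim, and $(\bx^k)$ converges linearly.

By \eqref{eqn:ybound}, the sequence $(\by^k)$ is bounded. Hence $K\bx^{k+1}=\tau_k(\by^{k+1}-\theta\by^k)\to0$, so all rows of the limit agree. Averaging the rows of \eqref{eqn:w} and passing to a subsequence along which $\br^{k+1}$ converges gives a subgradient of $\bar\phi$ at the limit with norm at most $\varepsilon$.
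\end{proof}

\end{document}
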